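# How Many Pairwise Comparisons Are Needed for Ranking under Heterogeneity When the Link Is Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ranking models by average utility when every user-task context has its own preferences. Aiyer and Shao (2026) show that $\Theta(\log(1/\varepsilon))$ independent repeated comparisons per context are necessary and sufficient to resolve utility gaps of size $\varepsilon$, provided that comparisons follow the Bradley–Terry link. If the link is unknown, no number of such comparisons suffices. We show that this obstacle disappears when a model's response can be *reused* in several comparisons. For an unknown noise law in a nonparametric analytic class, and under arbitrary heterogeneity, a nonadaptive algorithm recovers the ranking with $O(\log(1/\varepsilon))$ comparisons per context. Under Gumbel noise, which generates the Bradley–Terry link, reuse lowers the budget to $O(\sqrt{\log(1/\varepsilon)})$. We prove that both budgets are optimal among all adaptive algorithms. Both are attained with $O(\varepsilon^{-2-\eta})$ contexts for any fixed $\eta>0$.

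## 1 Introduction

Leaderboards and reward models are built from pairwise votes cast by people who disagree with one another. A natural target is the ranking by population-average utility. This target depends on how strongly people prefer one model to another, while a vote records only a direction. Gölz et al. (2025) show that one vote per user cannot determine it. Aiyer and Shao (2026) show that $\Theta(\log(1/\varepsilon))$ independent repetitions within each user-task context can.

Two assumptions underlie the latter result. The first is that the *link*, which converts a utility difference into a win probability, is known to be logistic, as in the Bradley–Terry (BT) model. In a homogeneous population this matters little, since every increasing link gives the same ranking. Under heterogeneity, the link sets the exchange rate between strong and weak preferences, and so it decides the answer. Suppose that one eighth of the users choose $A$ over $B$ with probability $0.95$, and the rest with probability $0.4$. Then $A$ has the higher average utility under the logistic link, and $B$ has it under the probit link. Repetition cannot tell these explanations apart.

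The second assumption is that comparisons within a context are independent. This is natural when each comparison shows two newly generated responses. However, a platform can also keep one response on the screen and replace the other. These observations lead to our question:

*Can the average-utility ranking be recovered without knowing the link, and how many comparisons per context does it take?*

We work in a random utility model in which each response has its own quality, equal to its model's utility plus noise. Utilities vary arbitrarily across contexts. The noise law is common to all contexts, but it is unknown.

To see why reuse helps, let $X$ be the utility difference between two models in a context. Fresh comparisons reveal one number, an unknown increasing function of $X$. Now keep one response, the *anchor*, and compare it with fresh responses from both models. Its two win probabilities are $p$ and $\Lambda(\Lambda^{-1}(p)-X)$, for an unknown increasing function $\Lambda$. The random quality of the anchor varies $p$ without affecting $X$. Each context therefore determines a curve, and one change of coordinates turns all these curves into translations. We show that any change of coordinates that does so approximately must measure utility approximately correctly, up to scale.

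**Our Contributions.** We determine the optimal number of comparisons per context in the three remaining cells of the following table.

| | Gumbel noise (BT link) | Unknown analytic noise |
|---|---|---|
| Fresh responses only | $\Theta(\log(1/\varepsilon))$ (Aiyer and Shao, 2026) | $\infty$ |
| Responses may be reused | $\Theta(\sqrt{\log(1/\varepsilon)})$ | $\Theta(\log(1/\varepsilon))$ |

- **Anchor-Based Algorithms.** A plug-in algorithm recovers the ranking with $O(1/\varepsilon^2)$ comparisons per context for unknown noise with only Lipschitz regularity. Our main algorithm reduces this to $O(\log(1/\varepsilon))$ for unknown analytic noise.
- **Winner-Stays Algorithm.** Under Gumbel noise, $O(\sqrt{\log(1/\varepsilon)})$ comparisons suffice if the winner of each is kept for the next. The algorithm records one bit per context.
- **Lower Bounds.** Both optimal rates hold against every adaptive way of generating and comparing responses.

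## 2 Problem Setup

**Data model.** There is a set $\mathcal M$ of $M\ge2$ models. User-task contexts $c$ are drawn i.i.d., and each has an arbitrary utility function $u_c:\mathcal M\to[0,1]$. Let $\bar u(m)=\mathbb E[u_c(m)]$ and $\Delta=\min_{m\ne m'}|\bar u(m)-\bar u(m')|$. We fix a reference model $m_0$ and write $X_m=u_c(m)-u_c(m_0)$.

A *noise law* is a pair $(F,\Psi)$. A response of model $m$ in context $c$ has quality $u_c(m)+\xi$, where $\xi\sim F$ is drawn independently for each response. Given the qualities, comparisons are independent, and a response whose quality exceeds its opponent's by $z$ wins with probability $\Psi(z)$. Here $\Psi$ is nondecreasing and $\Psi(z)+\Psi(-z)=1$. Judgments are *exact* if the better response always wins. Define

$$\Lambda(y)=\mathbb E[\Psi(y-\xi)],\qquad L(x)=\mathbb E[\Lambda(x+\xi)].$$

A fresh response of $m$ beats a fresh response of $m_0$ with probability $L(X_m)$, so $L$ is the link.

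Let $\mathcal G_\beta$ denote exact judgments with Gumbel noise $F(y)=\exp(-e^{-\beta y})$. Its link is $L(x)=1/(1+e^{-\beta x})$. Fresh comparisons under $\mathcal G_\beta$ are thus exactly the repeated comparisons of Aiyer and Shao.

**Ranking Recovery and Comparison Budget Complexity.** An algorithm samples $n$ contexts. In each, it generates responses from models of its choice and requests at most $d$ comparisons among them. It may be adaptive and randomized, and it observes only the outcomes. It is *fresh* if it never uses a response twice.

**Definition 2.1** (Comparison budget). For a class $\mathcal N$ of noise laws, $d^\star(\varepsilon,\delta;\mathcal N)$ is the least $d$ with the following property. For every $M$, some algorithm with finite $n$ outputs the ranking by $\bar u$ with probability at least $1-\delta$, for every law in $\mathcal N$ and every population with $\Delta\ge\varepsilon$. Restricting to fresh algorithms defines $d^\star_{\rm fresh}$.

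**Definition 2.2** (Noise classes). Fix $K\ge1$ and compact intervals $I,J\subset(0,1)$ of positive length, with $I$ in the interior of $J$. A noise law belongs to $\mathcal N_{\rm Lip}$ if there is a function $q:J\to\mathbb R$ such that:

- **(N1)** $\Lambda(q(p))=p$ on $J$, and all difference quotients of $q$ lie in $[1/K,K]$.
- **(N2)** The interval $q(I)$ has length at least $3$, and $q(I)+[-2,2]\subseteq q(J)$.
- **(N3)** On $q(I)$, the distribution $F$ dominates $1/K$ times Lebesgue measure.

It belongs to $\mathcal N_{\rm an}$ if, in addition, $q$ extends holomorphically to the complex $1/K$-neighborhood of $J$, with $|q|\le K$ there.

Our algorithms know only $(I,J,K)$. For suitable parameters, $\mathcal N_{\rm an}$ contains any given law with exact judgments and a positive real-analytic density. Examples include Gaussian, Gumbel, logistic and Cauchy noise and their finite mixtures. The same holds for logistic or probit $\Psi$ with any positive continuous density. Any finite collection of these laws lies in a single class: choose $I$, then $J$, then $K$ large enough.

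Throughout, $\delta\in(0,1/2)$ and $\varepsilon$ is below a sufficiently small constant. Constants may depend on $(I,J,K)$, $\beta$ and $\eta$, but not on $M$, $\varepsilon$, $\delta$ or the instance.

## 3 Ranking Algorithms and Analyses

We first record that repetition alone fails when the link is unknown.

**Proposition 3.1.** For all $I,J$ and all $K\ge K_0(I,J)$, we have $d^\star_{\rm fresh}(\varepsilon,\delta;\mathcal N_{\rm an})=\infty$.

Each of our algorithms assigns $n_0$ contexts to every $m\ne m_0$ and computes scores $\hat g(m)$, with $\hat g(m_0)=0$. We prove that, with probability at least $1-\delta$, there is a single $\lambda>0$ such that

$$|\hat g(m)-\lambda\,\mathbb E[X_m]|\le\lambda\varepsilon/4\qquad\text{for all }m.\tag{1}$$

Sorting the scores then gives the correct ranking whenever $\Delta\ge\varepsilon$.

### 3.1 Anchor-Based Algorithms

Generate an anchor from $m_0$, with noise $\xi$. It beats a fresh response of $m_0$ with probability $p=\Lambda(\xi)$, and a fresh response of $m$ with probability $p'=\Lambda(\xi-X_m)$. For $p\in I$, this gives

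$$q(p)-q(p')=X_m.$$

We do not know $q$, and we never observe $X_m$. We do know that the left side does not depend on the anchor. We therefore search for an increasing function $P$ for which $P(p)-P(p')$ has the same property.

This search need not recover $q$. For example, when all contexts have the same gap, periodic distortions of $q$ also pass. Nevertheless, it recovers the gaps. Put $\psi=P\circ\Lambda$ and $h(y,x)=\psi(y)-\psi(y-x)$. Since translations commute,

$$\int_0^{x'}h(y-s,x)\,ds=\int_0^{x}h(y-s,x')\,ds.\tag{2}$$

If $h(y,x)$ is a function $\bar h(x)$ of the gap alone, for the gaps present in the population, then (2) says that $x'\bar h(x)=x\bar h(x')$. Hence $\bar h$ is linear on those gaps.

**Plug-In Estimator with Two Anchors.** The simplest implementation, $\mathcal A_{\rm PLUG}$, draws two anchors per context. It estimates their win probabilities by frequencies and chooses the $P$ under which the two anchors agree best.

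**Proposition 3.2.** For every law in $\mathcal N_{\rm Lip}$, $\mathcal A_{\rm PLUG}$ recovers the ranking with

$$d=O(1/\varepsilon^2),\qquad n=O\!\left(\frac{M}{\varepsilon^2}\log\frac M\delta\right).$$

In particular, identification does not rely on analyticity. The quadratic budget comes from estimating every individual context accurately.

**Moment Estimator with One Anchor.** With logarithmically many comparisons, no individual gap can be estimated to accuracy $\varepsilon$. We show that it is enough to check two *population averages*. Let $S=\pm1$ be the outcome of one additional fresh comparison of $m$ with $m_0$. We require that

$$\mathbb E[P(p)-P(p')\mid p]\qquad\text{and}\qquad\mathbb E[S\,(P(p)-P(p'))\mid p]$$

be nearly constant in $p$. The factor $S$ prevents contexts with opposite preferences from cancelling, and an averaged form of (2) then yields (1).

The conditioning variable $p$ is unobserved. However, both averages are analytic in $p$, so it suffices to test them against polynomials of degree $O(\log(1/\varepsilon))$. Such polynomials can be estimated almost without bias from $O(\log(1/\varepsilon))$ comparisons. The resulting algorithm, $\mathcal A_{\rm MOM}$, collects its data nonadaptively and solves one convex program in $O(M+\log(1/\varepsilon))$ variables.

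**Theorem 3.3.** For every law in $\mathcal N_{\rm an}$ and every population with $\Delta\ge\varepsilon$, $\mathcal A_{\rm MOM}$ recovers the ranking with probability at least $1-\delta$ using

$$d=O\!\left(\log\frac1\varepsilon\right).$$

**Corollary 3.4.** For every fixed $\eta>0$, this budget is attained with $n=O(M\varepsilon^{-2-\eta}\log(M/\delta))$.

Order $\varepsilon^{-2}$ contexts would be needed even if utilities were observed directly. Formal definitions and proofs are in Appendix C.

### 3.2 Winner-Stays Algorithm

Reuse also helps when the law is known to be $\mathcal G_\beta$. Generate $l$ responses, a fraction $\theta$ from $m$ and the rest from $m_0$. Find the best of them with $l-1$ comparisons, always keeping the winner. Let $Y$ indicate that it came from $m$, and put $w=e^{\beta X_m}$. The Gumbel choice formula gives $\mathbb E[Y\mid w]=\theta w/(\theta w+1-\theta)$. Therefore

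$$f_w(\theta):=\mathbb E\left[\frac{Y-\theta}{\theta(1-\theta)}\,\middle|\,w\right]=\frac{w-1}{1+\theta(w-1)},\qquad\int_0^1f_w(\theta)\,d\theta=\beta X_m.\tag{3}$$

Estimating utility is now a quadrature problem. With at most $s$ responses, the available nodes are the fractions with denominator at most $s$, and there are $\Theta(s^2)$ of them. We show that they support a quadrature rule of degree $\Theta(s^2)$ with moderate weights. The algorithm $\mathcal A_{\rm WS}$ samples one node per context, and its bias is $e^{-\Omega(s^2)}$.

**Theorem 3.5.** Under $\mathcal G_\beta$, for every population with $\Delta\ge\varepsilon$, $\mathcal A_{\rm WS}$ recovers the ranking with probability at least $1-\delta$ using

$$d=O\!\left(\sqrt{\log\frac1\varepsilon}\right).$$

**Corollary 3.6.** For every fixed $\eta>0$, this budget is attained with $n=O(M\varepsilon^{-2-\eta}\log(M/\delta))$.

Since only $Y$ is recorded, the chain can be replaced by a single choice from a menu of $O(\sqrt{\log(1/\varepsilon)})$ responses. The proofs are in Appendix D.

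### 3.3 Lower Bounds on Comparisons

Could a more elaborate design do better in either setting? The next result shows that it cannot.

**Theorem 3.7.** For all $I,J$, all $K\ge K_0(I,J)$ and all $\beta>0$,

$$d^\star(\varepsilon,\delta;\mathcal N_{\rm an})=\Theta\!\left(\log\frac1\varepsilon\right),\qquad d^\star(\varepsilon,\delta;\{\mathcal G_\beta\})=\Theta\!\left(\sqrt{\log\frac1\varepsilon}\right).$$

The proof, in Appendix E, gives the algorithm the complete ordering of $2d$ responses from each of two models. The probabilities of these orderings are rational functions of $w$ with a common denominator of degree $D$. Here $D=O(d^2)$ for Gumbel noise, while $D=O(d)$ for exponential noise, which lies in $\mathcal N_{\rm an}$. We construct two populations that agree on all these functions but have opposite average gaps of size at least $e^{-O(D)}$.

**Scope.** The upper bounds require that some of the noise stays with the response. If all noise is redrawn at each comparison, reuse is the same as repetition, and the first row of the table applies. The results also require one noise law across contexts and models, just as Aiyer and Shao require one $\beta$. We leave open the optimal budget for $\mathcal N_{\rm Lip}$.

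## A Additional Related Works

Unknown noise has been studied for a single shared utility vector. Oliveira et al. (2018) fit a polynomial inverse link together with the scores, and Alovisetti et al. (2026) rank under unknown log-concave noise. In that setting, pairwise majorities already determine the ranking. Under heterogeneity, Aouad et al. (2025) recover the average-utility ranking by assuming a symmetric population. Echenique et al. (2026) use response times under a drift-diffusion model. We use only binary outcomes and leave the population unrestricted. Proposition 3.1 is an analogue of the observation of Bond and Lang (2019) that rankings of group means from ordinal reports depend on distributional assumptions.

Finding a scale by making curves parallel is a classical idea in measurement theory (Levine, 1970), and it is related to transformation models (Horowitz, 1996). Yellott (1977) shows that choices among three alternatives can separate noise laws that pairs cannot, and also studies menus with duplicated alternatives. In our problem no curve is observed: each context supplies one or two noisy points on its own curve.

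Identity (3) is a form of the special-regressor method of Lewbel (2000), with the composition of the menu acting as a known utility offset. Lemma D.1 applies the covering argument of Yomdin (2011) to Farey fractions. Polynomial estimators and moment-matching lower bounds are standard (Wu and Yang, 2016; Tian et al., 2017). Our lower bound adapts the strategy of Aiyer and Shao from polynomials to rational functions.

## B General Lemmas

Write $\|\cdot\|_U$ for the supremum norm on a compact interval $U$. We use the following classical facts (Borwein and Erdélyi, 1995; Trefethen, 2013). Here $R$ is a real polynomial of degree at most $N$, with $N\ge1$. The constants in (P1) and (P2) depend only on a positive lower bound for the length of $U$.

- **(P1)** (Bernstein–Walsh) $|R(z)|\le\|R\|_U\exp(CN\sqrt{\operatorname{dist}(z,U)})$ for all $z\in\mathbb C$.
- **(P2)** (Markov) $\|R'\|_U\le CN^2\|R\|_U$, and hence $\int_UR^2\ge c\|R\|_U^2/N^2$. Also, the Chebyshev coefficients of $R$ on $U$ have magnitude at most $2\|R\|_U$.
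- **(P3)** (Bernstein) Let $f$ be real on $U$, and holomorphic and bounded by $B$ on its $r$-neighborhood. Then some $R$ satisfies $\|f-R\|_U+\|f'-R'\|_U\le CBe^{-cN}$, where $c,C$ depend only on $U$ and $r$.
- **(P4)** (Remez) If $0<\alpha<1$ and $|R|\le1$ on a subset of $[0,1]$ of measure at least $1-\alpha^2$, then $\|R\|_{[0,1]}\le\left(\frac{1+\alpha}{1-\alpha}\right)^N$.

Let $I'=I+[-1/K,1/K]$, let $\pi$ be the law of $\Lambda(\xi)$, and let $\omega=2L-1$.

**Lemma B.1.** Every law in $\mathcal N_{\rm Lip}$ satisfies the following.

1. $I'$ lies in the interior of $J$, and $q(I')+[-1,1]\subseteq q(J)$. If $p=\Lambda(\xi)\in I'$, then $\xi=q(p)$.
2. On $I$, the measure $\pi$ dominates $K^{-2}$ times Lebesgue measure.
3. $x\,\omega(x)\ge x^2/K^2$ for $|x|\le1$.

*Proof.* By (N2) and the Lipschitz bound, $J\supseteq I+[-2/K,2/K]$ and $q(I')\subseteq q(I)+[-1,1]$. The function $\Lambda$ is nondecreasing on $\mathbb R$ and has slopes in $[1/K,K]$ on $q(J)$. These facts give part 1, and together with (N3) they give part 2. For part 3, $\omega$ is odd, and for $x\in[0,1]$,

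$$\omega(x)=2\,\mathbb E[\Lambda(\xi+x)-\Lambda(\xi)]\ge2\cdot\frac3K\cdot\frac xK.\qquad\blacksquare$$

Fix an interval $\mathcal Y=[y_0-\frac32,y_0+\frac32]\subseteq q(I)$. The next lemma is the quantitative form of the argument following (2).

**Lemma B.2.** Let $\psi$ be Lipschitz on $q(J)$ with slopes at least $a>0$, and put $h(y,x)=\psi(y)-\psi(y-x)$. Assume $\Delta>0$.

1. Let $\bar h$ be bounded and measurable, with $x\bar h(x)\ge ax^2$ on $[-1,1]$. Suppose that $\mathbb E\int_{\mathcal Y}|h(y,X_m)-\bar h(X_m)|\,dy\le\tau$ for all $m$. Then some $\lambda\ge a$ satisfies $|\mathbb E\bar h(X_m)-\lambda\mathbb EX_m|\le2\tau$ for all $m$.
2. Let $\psi$ be $C^1$, and put $\Gamma_{m,b}(y)=\mathbb E[\omega(X_m)^b\,h(y,X_m)]$ for $b\in\{0,1\}$. Suppose that $\|\Gamma_{m,b}'\|_{\mathcal Y}\le\tau$ for all $m,b$. Then some $\lambda\ge a$ satisfies $|\Gamma_{m,0}(y_0)-\lambda\mathbb EX_m|\le K^2\tau$ for all $m$.

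*Proof.* Let $\Xi$ be an antiderivative of $\psi$. For $y\in\mathcal Y$ and $x,x'\in[-1,1]$, both sides of (2) equal

$$\Xi(y)-\Xi(y-x)-\Xi(y-x')+\Xi(y-x-x').$$

This proves (2).

For part 1, put $e(x)=\int_{\mathcal Y}|h(y,x)-\bar h(x)|\,dy$. Integrating (2) over $|y-y_0|\le1/2$ gives

$$|x'\bar h(x)-x\bar h(x')|\le|x'|e(x)+|x|e(x').$$

Let $X'$ be an independent copy of the gap with the largest first absolute moment. This moment is positive because $\Delta>0$. Substitute $(x,x')=(X_m,X')$, multiply the expression inside the absolute value by $\operatorname{sgn}X'$, take expectations, and divide by $\mathbb E|X'|$. The claim follows with

$$\lambda=\mathbb E[\operatorname{sgn}(X')\bar h(X')]\,/\,\mathbb E|X'|\ge a.$$

For part 2, let $m'$ maximize $\mathbb EX_{m'}^2$, and let $X'$ be an independent copy of $X_{m'}$. Put $v=\mathbb E[X'\omega(X')]$. By Lemma B.1, $v>0$ and $\mathbb EX_m^2\le K^2v$ for all $m$. Multiplying (2) by $\omega(X')$ and taking expectations gives

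$$\mathbb E\left[\omega(X')\int_0^{X'}\Gamma_{m,0}(y_0-s)\,ds\right]=\mathbb E\int_0^{X_m}\Gamma_{m',1}(y_0-s)\,ds.$$

The left side differs from $v\,\Gamma_{m,0}(y_0)$ by at most $\frac\tau2\mathbb E[|\omega(X')|X'^2]\le\tau v/2$. The right side differs from $\Gamma_{m',1}(y_0)\,\mathbb EX_m$ by at most $\frac\tau2\mathbb EX_m^2\le K^2\tau v/2$. Divide by $v$ and set $\lambda=\Gamma_{m',1}(y_0)/v$. Since $\omega(x)h(y_0,x)\ge a\,x\omega(x)$, we have $\lambda\ge a$. $\blacksquare$

## C Anchor-Based Algorithms

### C.1 Formal Definition of $\mathcal A_{\rm PLUG}$

**Estimator.** In a context assigned to $m$, generate two anchors from $m_0$. Compare anchor $i$ with $k$ fresh responses of $m_0$ and $k$ fresh responses of $m$. Let $\hat p_i$ and $\hat p_i'$ be its two win frequencies. Thus $d=4k$.

Let $\mathcal P_{\rm Lip}$ be the compact set of functions on $[0,1]$ with $P(0)=0$ and slopes in $[1/K,K]$. Put $H_i=P(\hat p_i)-P(\hat p_i')$ and $\chi(p)=\max\{0,1-K\operatorname{dist}(p,I)\}$.

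**Aggregation.** Over the contexts assigned to $m$, let $\hat D_m(P)$ be the average of $\chi(\hat p_1)\chi(\hat p_2)|H_1-H_2|$, and let $\hat s_m(P)$ be the average of $\chi(\hat p_1)H_1$. Choose $P\in\mathcal P_{\rm Lip}$ minimizing $\max_m\hat D_m(P)$, and set $\hat g(m)=\hat s_m(P)$.

### C.2 Proof of Proposition 3.2

Let $D_m(P)$ and $s_m(P)$ be the expectations of the two summands when frequencies are replaced by the true win probabilities. The summands are bounded and uniformly Lipschitz in the frequencies, so this replacement costs $O(k^{-1/2})$.

The summands are also Lipschitz in $P$ for the supremum norm, and $\mathcal P_{\rm Lip}$ has metric entropy $O(1/t)$ at scale $t$. Dudley's entropy bound (van der Vaart and Wellner, 1996) and McDiarmid's inequality now apply. With probability at least $1-\delta$, every $\hat D_m(P)$ and $\hat s_m(P)$ is within

$$\tau=C\left(k^{-1/2}+\sqrt{\log(M/\delta)/n_0}\right)$$

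of $D_m(P)$ and $s_m(P)$, respectively.

Extend $q$ to $[0,1]$ with slope $1$ and subtract a constant. This gives an element of $\mathcal P_{\rm Lip}$, and by Lemma B.1 it has $D_m=0$ for all $m$. The chosen $P$ therefore has $D_m(P)\le2\tau$.

Let $\psi=P\circ\Lambda$, whose slopes on $q(J)$ are at least $K^{-2}$. Put

$$z=\mathbb E\chi(\Lambda(\xi))\ge3/K,\qquad\bar h(x)=\mathbb E[\chi(\Lambda(\xi))\,h(\xi,x)]/z.$$

Then $x\bar h(x)\ge x^2/K^2$ and $s_m(P)=z\,\mathbb E\bar h(X_m)$. Jensen's inequality over the second anchor, and (N3) for the first, give

$$D_m(P)\ge\frac zK\,\mathbb E\int_{\mathcal Y}|h(y,X_m)-\bar h(X_m)|\,dy.$$

By Lemma B.2(1), $|\hat g(m)-z\lambda\mathbb EX_m|\le(4K+1)\tau$, where $z\lambda\ge3/K^3$. Taking $k=O(\varepsilon^{-2})$ and $n_0=O(\varepsilon^{-2}\log(M/\delta))$ with large enough constants gives (1). $\blacksquare$

### C.3 Formal Definition of $\mathcal A_{\rm MOM}$

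The algorithm uses nearly unbiased estimators of polynomials whose magnitude is small.

**Lemma C.1.** Fix $\alpha\in(0,1)$ and a compact interval $U\subseteq[0,1]$ of positive length. There is a constant $C$ such that the following holds for $N\ge1$ and $k\ge CN$. There is a linear map $R\mapsto R^U$, from polynomials of degree at most $N$ to functions on $\{0,\dots,k\}$, such that $|R^U|\le2e^{\alpha N}\|R\|_U$ everywhere and

$$|\mathbb ER^U(W)-R(p)|\le e^{-N}\|R\|_U\qquad\text{for }p\in U,\ W\sim\operatorname{Bin}(k,p).$$

*Proof.* For $R(p)=\sum_ja_jp^j$, the estimator $\tilde R(W)=\sum_ja_j\binom Wj/\binom kj$ is unbiased. Write $W=\sum_iy_i$ with $y_i\in\{0,1\}$. Then $\binom Wj=e_j(y)$, the $j$th elementary symmetric polynomial. For every $t$,

$$\tilde R(W)=\sum_{j\le N}\frac{R^{(j)}(t)}{j!}\cdot\frac{e_j(y_1-t,\dots,y_k-t)}{\binom kj}.$$

Indeed, both sides are symmetric multi-affine polynomials in $y$ that equal $R(p)$ at $y=(p,\dots,p)$, and such a polynomial is determined by its diagonal.

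Take $t=W/k$, so that $\sum_i(y_i-t)=0$ and $\sum_i(y_i-t)^2\le k/4$. The inequality $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ gives

$$\Big|\prod_i(1+z(y_i-t))\Big|\le e^{k|z|^2/8}.$$

For $j\ge1$, Cauchy's estimate on $|z|^2=4j/k$ yields $|e_j(y_1-t,\dots,y_k-t)|\le(ek/(4j))^{j/2}$. Since $\binom kj\ge(k/j)^j$, the second factor in the $j$th summand has magnitude at most $\kappa^j$, where $\kappa=\sqrt{N/k}$. Cauchy's estimate for $R$ on the circle of radius $2\kappa$ about $t$, together with (P1), gives

$$|\tilde R(W)|\le2\|R\|_U\exp\left(C_0N\sqrt{\operatorname{dist}(W/k,U)+2\kappa}\right).$$

Choose $r\in(0,1)$ with $C_0\sqrt{3r}\le\alpha$, and define

$$R^U(W)=\tilde R(W)\,\mathbf 1\{\operatorname{dist}(W/k,U)\le r\}.$$

The bound on $|R^U|$ holds once $k\ge N/r^2$. By Hoeffding's inequality, the bias at $p\in U$ is at most $4e^{2C_0N-2kr^2}\|R\|_U$. This is at most $e^{-N}\|R\|_U$ once $k/N$ is large enough. $\blacksquare$

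**Parameters.** Fix $\eta\in(0,1/4]$, and put $H=\varepsilon^{-\eta}$ and $\tau=\varepsilon^{1+\eta}$. We choose the remaining parameters in this order.

1. Let $N_1=\lceil C_1\log(1/\varepsilon)\rceil$ and $N=\lceil C_2\log(1/\varepsilon)\rceil$, where $C_1$ and $C_2\ge\max\{C_1,4\}$ come from Lemma C.2 below.
2. Let $U=I+[-2\rho,2\rho]\subseteq I'$. Choose the constants $\rho,\alpha>0$ so small that $e^{\alpha N}\le H$ and $\|R\|_U\le H\|R\|_I$ whenever $\deg R\le N$. This is possible by (P1).
3. Let $k=\lceil C_3N\rceil$, with $C_3$ so large that Lemma C.1 applies to both $U$ and $J$, and $2e^{-2k\rho^2}\le\varepsilon^4$.

Let $\mathcal P$ be the compact convex set of polynomials of degree at most $N_1$ with $P(\min J)=0$ and $1/(2K)\le P'\le2K$ on $J$. These satisfy $\|P\|_J\le2K$.

**Estimator.** In a context assigned to $m$, generate one anchor from $m_0$. Compare it with three batches of $k$ fresh responses of $m_0$, and let $W_0,W_1,W_2$ be its win counts. Let $W_3$ be its win count against $k$ fresh responses of $m$. Finally, compare one fresh pair, and set $S=1$ if $m$ beats $m_0$ and $S=-1$ otherwise. Thus $d=4k+1=O(\log(1/\varepsilon))$. For $b\in\{0,1\}$, define

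$$Z_b(P,\gamma,R)=\mathbf 1\{\operatorname{dist}(W_0/k,I)\le\rho\}\;R^U(W_1)\left[S^b\left(P^J(W_2)-P^J(W_3)\right)-\gamma\right].$$

**Aggregation.** Let $\bar Z_{m,b}$ be the average of $Z_b$ over the contexts assigned to $m$. Let $T_0,\dots,T_N$ be the Chebyshev polynomials of $I$. Solve the convex program

$$\min_{P\in\mathcal P,\ |\gamma_{m,b}|\le2K}\ \ \max_{m\ne m_0,\ b\in\{0,1\},\ j\le N}\ |\bar Z_{m,b}(P,\gamma_{m,b},T_j)|,$$

and set $\hat g(m)=\gamma_{m,0}$.

### C.4 Proof of Theorem 3.3 and Corollary 3.4

For $P\in\mathcal P$ and $p\in I'$, define

$$G^P_{m,b}(p)=\mathbb E\left[\omega(X_m)^b\left(P(p)-P(\Lambda(q(p)-X_m))\right)\right].$$

**Lemma C.2.** The constants $C_1,C_2$ can be chosen, depending only on $(I,J,K)$, so that the following hold.

1. Some $P^*\in\mathcal P$ is within $\varepsilon^4$ of $q-q(\min J)$ on $J$.
2. For all $P\in\mathcal P$, $m$ and $b$, some $R$ of degree at most $N$ satisfies $\|G^P_{m,b}-R\|_{I'}+\|(G^P_{m,b}-R)'\|_{I'}\le\varepsilon^4$.

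*Proof.* For part 1, apply (P3) to $q$ with accuracy $\varepsilon^4/2\le1/(2K)$, and subtract the approximant's value at $\min J$.

For part 2, Cauchy's estimates bound $q'$ and $q''$ on the $1/(2K)$-neighborhood of $J$. Hence there is a constant $r\in(0,1/(2K))$ such that $\operatorname{Re}q'\ge1/(2K)$ on the closed $r$-neighborhood $\Omega$ of $J$. As $\Omega$ is convex, $|q(z)-q(z')|\ge|z-z'|/(2K)$ on it. So $q$ is injective on $\Omega$, and by Rouché's theorem its image contains the open $r/(2K)$-neighborhood of $q(J)$. The holomorphic inverse agrees with $\Lambda$ on $q(J)$.

Recall that $q(I')+[-1,1]\subseteq q(J)$. It follows that, for a constant $r'\in(0,r)$ and every $x\in[-1,1]$, the map $p\mapsto q^{-1}(q(p)-x)$ is holomorphic from the $r'$-neighborhood of $I'$ into $\Omega$. By (P1), $|P|\le2Ke^{CN_1}$ on $\Omega$. Thus $G^P_{m,b}$ extends holomorphically to the $r'$-neighborhood of $I'$, with bound $4Ke^{CN_1}$. Apply (P3) with $C_2$ large enough. $\blacksquare$

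We now analyze the convex program in four steps.

**Bias.** Let $\phi(p)$ be the probability that the indicator in $Z_b$ equals $1$, given $p=\Lambda(\xi)$. By Hoeffding's inequality, $\phi\ge1/2$ on $I$ and $\phi\le\varepsilon^4$ outside $U$. Define

$$\mu_{m,b}(P,\gamma,R)=\int_U\phi\,R\,(G^P_{m,b}-\gamma)\,d\pi.$$

The anchor's noise is independent of $X_m$. Given both, the variables $W_0,\dots,W_3,S$ are independent, and $S$ has mean $\omega(X_m)$.

If $p\in U$, both win probabilities of the anchor lie in $J$, by Lemma B.1. Lemma C.1 then applies to all three polynomial estimators, with $e^{-N}\le\varepsilon^4$ and $\|T_j\|_U\le H$. If $p\notin U$, the indicator has mean at most $\varepsilon^4$, and the product of the other factors is bounded by $CH^3$. Therefore, for all feasible $P,\gamma$,

$$|\mathbb E\bar Z_{m,b}(P,\gamma,T_j)-\mu_{m,b}(P,\gamma,T_j)|\le C\varepsilon^4H^3\le\tau/2.$$

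**Concentration.** The statistic $Z_b(P,\gamma,T_j)$ is linear in $\gamma$ and the Chebyshev coefficients of $P$ on $J$. These are at most $N+2$ numbers of magnitude at most $4K$. Each multiplies a random variable of magnitude at most $8H^3$. Apply Hoeffding's inequality to all $O(MN^2)$ such variables, with accuracy $\tau/(8K(N+2))$. For

$$n_0=\left\lceil CN^2H^6\tau^{-2}\log(MN/\delta)\right\rceil=O\!\left(\varepsilon^{-2-9\eta}\log(M/\delta)\right),$$

with probability at least $1-\delta$ we have

$$|\bar Z_{m,b}(P,\gamma,T_j)-\mu_{m,b}(P,\gamma,T_j)|\le\tau$$

simultaneously for all $m,b,j$ and all feasible $P,\gamma$. We work on this event.

**The optimum is small.** Put $\gamma^*_{m,b}=\mathbb E[\omega(X_m)^bX_m]\in[-1,1]$. By Lemma C.2(1), $|G^{P^*}_{m,b}-\gamma^*_{m,b}|\le2\varepsilon^4$ on $U$. Hence $|\mu_{m,b}(P^*,\gamma^*_{m,b},T_j)|\le2\varepsilon^4H\le\tau$, and the optimal value is at most $2\tau$. The minimizer therefore satisfies

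$$|\mu_{m,b}(P,\gamma_{m,b},T_j)|\le3\tau\qquad\text{for all }m,b,j.\tag{4}$$

**The minimizer ranks correctly.** Fix $m,b$, and let $f=G^P_{m,b}-\gamma_{m,b}$. By Lemma C.2(2), some $R$ of degree at most $N$ approximates $f$ and its derivative within $\varepsilon^4$ on $I'$. Expand $R$ in the basis $T_j$. Then (P2), Lemma B.1(2) and (4) give

$$\frac{c\|R\|_I^2}{N^2}\le\int_U\phi R^2\,d\pi\le\left|\int_U\phi Rf\,d\pi\right|+\varepsilon^4\|R\|_U\le(6N+7)\,\tau\,\|R\|_I.$$

Thus $\|R\|_I\le CN^3\tau$. Markov's inequality in (P2) now gives $\|f\|_I+\|f'\|_I\le CN^5\tau$.

Take $\psi=P\circ\Lambda$, which is $C^1$ on $q(J)$ with slopes at least $1/(2K^2)$. On $\mathcal Y$ we have $\Gamma_{m,b}=G^P_{m,b}\circ\Lambda$ and $0<\Lambda'\le K$. Hence both $\|\Gamma'_{m,b}\|_{\mathcal Y}$ and $|\Gamma_{m,0}(y_0)-\gamma_{m,0}|$ are at most $CN^5\tau$. Lemma B.2(2) provides a single $\lambda\ge1/(2K^2)$ with

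$$|\hat g(m)-\lambda\mathbb EX_m|\le CN^5\varepsilon^{1+\eta}\le\lambda\varepsilon/4\qquad\text{for all }m.$$

This is (1), and it proves the theorem. Running the algorithm with $\min\{\eta/9,1/4\}$ in place of $\eta$ proves the corollary. $\blacksquare$

## D Winner-Stays Algorithm

### D.1 Formal Definition of $\mathcal A_{\rm WS}$

Let $\mathcal F_s$ be the set of fractions in $(0,1)$ with denominator at most $s$.

**Lemma D.1.** Let $N\ge1$, $\alpha\in(0,1/2]$ and $s\ge10\sqrt N/\alpha^2$. There are real weights $(a_\theta)_{\theta\in\mathcal F_s}$ such that

$$\sum_\theta|a_\theta|\le e^{3\alpha N},\qquad\sum_\theta a_\theta R(\theta)=\int_0^1R\quad\text{whenever }\deg R\le N.$$

*Proof.* Suppose that $\deg R\le N$ and $|R|\le1$ on $\mathcal F_s$. The set $E=\{\theta\in[0,1]:|R(\theta)|>1\}$ has at most $2N+1\le3N$ components. Each lies in a closed gap between consecutive points of $\mathcal F_s\cup\{0,1\}$.

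Consecutive Farey fractions with reduced denominators $l\le l'$ differ by $1/(ll')$ and satisfy $l+l'>s$. Their gap thus has length at most $2/(sl)$. At most $2l$ gaps have smaller denominator $l$, so the gaps with $l\le\sqrt N$ have total length at most $4\sqrt N/s$. Every other gap has length at most $2/(s\sqrt N)$. Therefore

$$|E|\le\frac{4\sqrt N}s+3N\cdot\frac2{s\sqrt N}\le\alpha^2.$$

By (P4) and homogeneity, $\|R\|_{[0,1]}\le e^{3\alpha N}\max_{\mathcal F_s}|R|$ for every $R$ of degree at most $N$. Integration is therefore a well-defined functional of norm at most $e^{3\alpha N}$ on the restrictions of these polynomials to $\mathcal F_s$. Extending it to $\ell_\infty(\mathcal F_s)$ by the Hahn–Banach theorem gives the weights. $\blacksquare$

**Estimator.** Fix $\eta\in(0,1]$. Let $r=\tanh(\beta/2)$ and $N=\lceil3\log(1/\varepsilon)/\log(1/r)\rceil$. Choose a constant $\alpha\in(0,1/2]$ with $e^{3\alpha N}\le\varepsilon^{-\eta}$, and let $s=\lceil10\sqrt N/\alpha^2\rceil$. Find weights as in Lemma D.1 by linear programming, and put $B=\sum_\theta|a_\theta|$.

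In each context, draw $\theta$ with probability $|a_\theta|/B$. Run the chain of Section 3.2, with $l$ equal to the reduced denominator of $\theta$, and set

$$Z=\frac{B\operatorname{sgn}(a_\theta)}{\beta}\cdot\frac{Y-\theta}{\theta(1-\theta)}.$$

**Aggregation.** Let $\hat g(m)$ be the average of $Z$ over the contexts assigned to $m$.

### D.2 Proof of Theorem 3.5 and Corollary 3.6

The algorithm uses at most $s-1=O(\sqrt{\log(1/\varepsilon)})$ comparisons per context. Put $z=(w-1)/(w+1)$, so that $|z|\le r$ and

$$f_w(\theta)=\frac{2z}{1+z(2\theta-1)}.$$

Truncating the geometric series at degree $N$ leaves an error of at most $2r^{N+2}/(1-r)\le C\varepsilon^3$ on $[0,1]$. By (3) and Lemma D.1,

$$|\mathbb E[Z\mid w]-X_m|=\frac1\beta\left|\sum_\theta a_\theta f_w(\theta)-\int_0^1f_w\right|\le C(1+B)\varepsilon^3\le\varepsilon/8.$$

Moreover, $|Z|\le Bs/\beta$. Hoeffding's inequality and a union bound give (1), with $\lambda=1$, for

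$$n_0=O\!\left(B^2s^2\varepsilon^{-2}\log(M/\delta)\right)=O\!\left(\varepsilon^{-2-3\eta}\log(M/\delta)\right).$$

Rescaling $\eta$ completes the proof. $\blacksquare$

## E Lower Bounds

We use two models $A,B$, with utilities $(1+X)/2$ and $(1-X)/2$. Let $\mathcal E_\beta$ denote exact judgments with exponential noise of rate $\beta$. The laws $\mathcal G_\beta$ and $\mathcal E_\beta$ have

$$q(p)=-\beta^{-1}\log(-\log p)\qquad\text{and}\qquad q(p)=-\beta^{-1}\log(1-p),$$

respectively. Given $I$ and $J$, both satisfy (N2) for a small enough $\beta=\beta_0$. Both then satisfy the other conditions for all $K\ge K_0(I,J)$. Thus $\mathcal G_{\beta_0},\mathcal E_{\beta_0}\in\mathcal N_{\rm an}$.

### E.1 Proof of Proposition 3.1

Let $\beta=\beta_0$. The link of $\mathcal E_\beta$ is $1-e^{-\beta x}/2$ for $x\ge0$. A gap $x\in[0,1]$ under $\mathcal G_\beta$ therefore has the same win probability as the gap

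$$\varphi(x)=\beta^{-1}\log\frac{1+e^{\beta x}}2\in[0,1]$$

under $\mathcal E_\beta$. The function $\varphi$ is strictly convex with $\varphi(0)=0$, so $\varphi(1)>2\varphi(1/2)$.

Under $\mathcal G_\beta$, let $X=1$ with probability $t$, and $X=-1/2$ otherwise. Under $\mathcal E_\beta$, let $X=\varphi(1)$ with probability $t$, and $X=-\varphi(1/2)$ otherwise. For a fixed $t$ slightly below $1/3$, the first mean is negative and the second is positive.

The win probability of $A$ against $B$ has the same law in both instances. Fresh comparisons between two responses of the same model are fair coins in both. Every fresh algorithm thus has the same output distribution on the two instances, and it errs with probability at least $1/2$ on one of them. $\blacksquare$

### E.2 Proof of Theorem 3.7

**Lemma E.1.** Let $X=x\in[0,1]$ and $w=e^{\beta x}$, and generate $s$ responses from each model. There is a polynomial $Q$ with no positive zero such that every ordering of the $2s$ qualities has probability $P(w)/Q(w)$ for some polynomial $P$, with $\deg P,\deg Q\le D$. Here $D=s(s+1)$ under $\mathcal G_\beta$, and $D=s$ under $\mathcal E_\beta$.

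*Proof.* Under $\mathcal G_\beta$, the Plackett–Luce formula gives probability $w^s/\prod(aw+l)$. The product runs over the successive counts $(a,l)$ of responses of $A$ and $B$ that remain as the best one is repeatedly removed. These pairs are distinct, and at least $s$ of them have $a\ge1$. So we can take $Q(w)=\prod_{a=1}^s\prod_{l=0}^s(aw+l)$.

Under $\mathcal E_\beta$, each response of $B$ has quality below the utility of $A$ with probability $1-1/w$, independently. Condition on the set of such responses. They occupy the lowest positions, in uniformly random order. By memorylessness, all other qualities are i.i.d., so they are also in uniformly random order. Each ordering probability is thus a polynomial of degree at most $s$ in $1/w$, and we can take $Q(w)=w^s$. $\blacksquare$

**Lemma E.2.** Fix $b>1$. There is a constant $C=C(b)$ such that the following holds. For every $D\ge1$ and every real polynomial $Q$ of degree at most $D$ with no zero in $[1,b]$, there are probability measures $\nu_+,\nu_-$ on $[1,b]$ with

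$$\int\frac PQ\,d\nu_+=\int\frac PQ\,d\nu_-\quad\text{whenever }\deg P\le D,\qquad\int\log w\,d(\nu_+-\nu_-)\ge e^{-CD}.$$

*Proof.* Normalize $\|Q\|_{[1,b]}=1$. Let $t=2D+1$, let $w_i=1+i(b-1)/t$ for $0\le i\le t$, and define the signed measure

$$\nu=\sum_{i=0}^t\frac{Q(w_i)^2}{\prod_{j\ne i}(w_i-w_j)}\,\delta_{w_i}.$$

Then $\int f\,d\nu$ is the divided difference of order $t$ of $Q^2f$. It vanishes when $Q^2f$ is a polynomial of degree at most $2D$, and in particular for $f=P/Q$ and $f=1$. The total variation of $\nu$ satisfies

$$\|\nu\|\le\frac{2^t}{t!}\left(\frac t{b-1}\right)^t\le\left(\frac{2e}{b-1}\right)^t.$$

For $y\ge0$, the function $Q(w)^2/(w+y)$ equals $Q(-y)^2/(w+y)$ plus a polynomial of degree below $2D$. The divided difference of $1/(w+y)$ is $(-1)^t/\prod_i(w_i+y)$. Since $t$ is odd and $\log w=\int_0^\infty\big(\frac1{1+y}-\frac1{w+y}\big)dy$, we obtain

$$\int\log w\,d\nu=\int_0^\infty\frac{Q(-y)^2}{\prod_i(w_i+y)}\,dy\ge(b+1)^{-t-1}\int_{-1}^0Q^2\ge e^{-C'D}.$$

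The last step uses (P1), which gives $\|Q\|_{[-1,0]}\ge e^{-C''D}$, followed by (P2). The positive and negative parts of $\nu$ each have mass $\|\nu\|/2$. Normalizing them gives $\nu_+$ and $\nu_-$. $\blacksquare$

*Proof of Theorem 3.7.* The upper bounds are Theorems 3.3 and 3.5.

For the lower bounds, fix the law $\mathcal G_\beta$ or $\mathcal E_\beta$ and an algorithm with budget $d$. In each context, the algorithm compares at most $s=2d$ responses from either model. Generate these in advance, and supply them in the order in which they first enter a comparison. Since judgments are exact, the output is a function of the algorithm's internal randomness and the $n$ independent orderings of $2s$ qualities.

Take $Q$ and $D$ from Lemma E.1, and take $\nu_\pm$ from Lemma E.2 with $b=e^\beta$. Define a population $\mu_+$ as follows:

- With probability $1/2$, draw $w\sim\nu_+$ and set $X=\beta^{-1}\log w$.
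- Otherwise, draw $w\sim\nu_-$ and set $X=-\beta^{-1}\log w$.

Define $\mu_-$ by exchanging $\nu_+$ and $\nu_-$.

By the two lemmas, the first halves of these mixtures induce the same law on orderings. So do the second halves, because negating $X$ only exchanges the model labels. The algorithm therefore has the same output distribution under $\mu_+$ and $\mu_-$, for every $n$.

The two populations have opposite means of magnitude at least $e^{-CD}/(2\beta)$. Since $\delta<1/2$, the algorithm can meet Definition 2.1 only if this quantity is below $\varepsilon$. Hence $D=\Omega(\log(1/\varepsilon))$.

Under $\mathcal E_{\beta_0}\in\mathcal N_{\rm an}$ we have $D=2d$, so $d=\Omega(\log(1/\varepsilon))$. Under $\mathcal G_\beta$ we have $D=2d(2d+1)$, so $d=\Omega(\sqrt{\log(1/\varepsilon)})$. $\blacksquare$
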